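\documentclass[11pt]{article}
\usepackage{a4,amsfonts,amssymb,amsmath}

\def\beginpf{\noindent{\bf Proof:\quad}}
\def\endpf{\hfill\rule{2.2mm}{2.2mm}\vspace{1ex}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\HH{\mathcal H}
\def\BB{\mathcal B}
\def\NN{\mathcal N}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\im}{\mathop{\rm Im}\nolimits}

\title{Eigenvalues of systems that are exactly controllable by smooth inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exponentially stable semigroup systems with finitely many inputs, whose control operator maps into the extrapolation space $X_{-1}$ but need not be admissible. We determine the possible eigenvalue sequences of such a system when it is exactly controllable, in infinite time, by inputs of Sobolev smoothness $\beta$. No basis of eigenvectors is assumed. For $\beta<1/2$ we deduce that the eigenvalue counting function is $O(R\log R)$, and $O(\log^2R)$ for analytic semigroups; in both cases we find the best asymptotic constant and attain it by diagonal systems. Infinite-dimensional examples exist precisely for $\beta<1$, and analytic ones precisely for $\beta<1/2$.
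\end{abstract}

{\bf 2000 Subject Classification.} 30D55, 47A45, 47D06, 93B05, 93B28.

\section{Introduction}

Jacob, Partington and Pott \cite{JPP} gave a Carleson measure test for exact controllability of diagonal systems by inputs of Sobolev smoothness $\beta$, removing the restriction $\beta<1/2$ of \cite{JPP09}. This note asks how far such controllability can extend: how smooth may the inputs be, and how many eigenvalues may the system have? We keep their assumptions of exponential stability and of a control operator with values in the extrapolation space, but allow any semigroup on a Banach space and any finite number $m$ of inputs.

The main result, Theorem \ref{thm:main}, characterises the eigenvalue sequences $(\lambda_k)$ that occur for a given decay rate $\omega$ and $0\le\beta<1$. Writing $N(R)$ for the number of eigenvalues of modulus at most $R$, we also obtain the following limits.
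\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c}
 & any semigroup & analytic of angle $\frac\pi2-\theta$\\ \hline
$0\le\beta<\frac12$ & $\limsup\frac{N(R)}{R\log R}\le\frac{m(1-2\beta)}{2\pi\omega}$ & $\limsup\frac{N(R)}{\log^2R}\le\frac{m(1-2\beta)}{2\pi(\pi-2\theta)}$\\
$\frac12\le\beta<1$ & $\sum|\re\lambda_k|\,|\lambda_k|^{2\beta-2}<\infty$ & finite-dimensional\\
$\beta\ge1$ & finite-dimensional & finite-dimensional
\end{tabular}
\end{center}
Diagonal systems show that both constants, and the exponent $2\beta-2$, are best possible. Our main tool is the functional model of the compressed shift.

Section \ref{sec:nec} recalls the background and proves the necessary conditions. In Section \ref{sec:suff} we construct systems with prescribed eigenvalues. The counting function is studied in Section \ref{sec:count}, and analytic semigroups in Section \ref{sec:an}.

\section{Necessary conditions for exact controllability}\label{sec:nec}

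Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on a complex Banach space $X$. We always assume that its growth bound is at most $-\omega<0$; that is, $\|T(t)\|\le C_ae^{-at}$ for every $a<\omega$. Let $X_{-1}$ be the completion of $X$ in the norm $\|(1-A)^{-1}x\|$, which is $D(A^*)'$ when $X$ is a Hilbert space. For a linear map $B:\CC^m\to X_{-1}$, the system
\[
\frac{dx(t)}{dt}=Ax(t)+Bu(t)
\]
has the bounded input map
\[
\BB_\infty:L^2(0,\infty;\CC^m)\to X_{-1},\qquad \BB_\infty u=\int_0^\infty T(t)Bu(t)\,dt .
\]
We write $H^2$ for the scalar or vector-valued Hardy space of the right half-plane $\CC_+$, normalised so that the Laplace transform $u\mapsto\hat u$ is unitary. For $\beta\ge0$ let $\HH^2_\beta$ consist of those $u$ with $(1+s)^\beta\hat u(s)\in H^2$. We call the system {\em $\beta$-controllable} if
\[
X\subset\BB_\infty(\HH^2_\beta).
\]

Let $p(z,\zeta)=|z-\zeta|/|z+\bar\zeta|$ be the pseudo-hyperbolic metric on $\CC_+$, and let $Q_I$ be the Carleson square over an interval $I\subset i\RR$. The following test rests on the interpolation theorem of Shapiro--Shields and McPhail \cite{ss,mcphail}. It will be used to check our diagonal examples.

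\begin{theorem} (Theorem 4.4 in \cite{JPP}; \cite{jp06} for $\beta=0$)\label{thm:JPP}
Let $A$ be diagonal on $\ell^2$ with eigenvalues $-z_k$, where $(z_k)$ is a Blaschke sequence of distinct points. Let $m=1$, and let $B$ be given by nonzero numbers $b_k$ with $\sum|b_k|^2/|1+z_k|^2<\infty$. Put $b_{\infty,k}=\prod_{j\ne k}p(z_j,z_k)$. The system is $\beta$-controllable if and only if the masses
\[
\mu_k=\frac{(\re z_k)^2|1+z_k|^{2\beta}}{b_{\infty,k}^2|b_k|^2}
\]
satisfy $\sum_{z_k\in Q_I}\mu_k\le C|I|$ for all intervals $I\subset i\RR$.
\end{theorem}

Diagonal systems with several inputs are treated in \cite{jpp07,JPP09}. Without a basis of eigenvectors, discreteness and summability conditions on the spectrum, for $L^2$ inputs and Hilbert state spaces, go back to Rebarber and Weiss \cite{RW}; see also \cite{JZ}. The use of compactness to rule out exact controllability is due to Triggiani \cite{Tr}. We know of no earlier characterisation of the possible spectra in the present setting, even for $\beta=0$.

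\begin{remark}\rm
A function belongs to $\HH^2_\beta$ when its extension by zero belongs to the Sobolev space $H^\beta(\RR)$. For $\beta<1/2$ this gives all of $H^\beta(0,\infty)$. For $1/2<\beta\le1$ it imposes $u(0)=0$, but this does not affect controllability. Indeed, if $X\subset\BB_\infty(H^\beta(0,\infty))$, then $X\cap\BB_\infty(\HH^2_\beta)$ is an operator range of finite codimension in $X$, hence closed. It contains the dense subspace $D(A)$, because $(1-A)^{-1}\BB_\infty u=\BB_\infty(e^{-t}*u)$. At $\beta=1/2$ we make no assertion about the larger space $H^{1/2}(0,\infty)$.
\end{remark}

We next recall the functional model \cite{Nik}; its use for systems with admissible control operators is classical \cite{Fu}. Let $\Theta$ be an inner $m\times m'$ matrix function on $\CC_+$, with $m'\le m$. Put $\NN=\Theta H^2$ and $K=H^2\ominus\NN$, and let $P$ be the orthogonal projection onto $K$. The operators $S(t)F=P(e^{-ts}F)$ form a contraction semigroup on $K$, whose generator we denote by $-M$. For $F\in H^2$ we have
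\[
S(t)PF=P(e^{-ts}F),\qquad (1+M)^{-1}PF=P\big((1+s)^{-1}F\big).
\]
If $m'=m$ and $z\in\CC_+$, then the root space $\bigcup_n\ker(M-z)^n$ consists of the functions $\Theta\Pi$ that are analytic at $z$, where $\Pi$ is a vector polynomial in $1/(s-z)$ without constant term. By the Smith normal form, {\em its dimension is the order of the zero of $\det\Theta$ at $z$}.

We identify operators $\CC^m\to H^2$ with matrix functions, and write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $I_m$ for the identity matrix. For $0\le\beta<1$ put
\[
h(s)=(1+s)^{\beta-1},\qquad D_z(s)=\frac{h(s)-h(z)}{s-z},\qquad d(z)=\|D_z\|_{H^2}\quad(z\in\CC_+).
\]
Here $h=\hat g$ with $g(t)=t^{-\beta}e^{-t}/\Gamma(1-\beta)$, and $D_z(s)=-\int_0^\infty\!\int_0^\infty g(t+\tau)e^{-st-z\tau}dt\,d\tau$. The Minkowski inequality and Plancherel's theorem give, for $a>0$,
\begin{equation}\label{eq:d}
d(z)\le\int_0^\infty\|g(\cdot+\tau)\|_{L^2}\,d\tau<\infty,\qquad
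\int_\RR d(a+iy)^2dy\le2\pi\int_0^\infty tg(t)^2dt<\infty .
\end{equation}
The control operator will be represented in the model by an operator $c:\CC^m\to K$ with
\begin{equation}\label{eq:c}
(1+M)^{-1}c=P\big((1+s)^{-1}hI_m\big).
\end{equation}
The next estimate is two-sided, and both sides will be needed.

\begin{lemma}\label{lem:key}
Suppose that $c$ satisfies (\ref{eq:c}), that $z\in\CC_+$, and that $(z-M)E=c$ for some $E:\CC^m\to D(M)$. Then $m'=m$, the matrix $\Theta(z)$ is invertible, and
\[
\left|\,\|E\|_2-|h(z)|\left(\frac{\|\Theta(z)^{-1}\|_2^2-m}{2\re z}\right)^{1/2}\right|\le\sqrt m\,d(z).
\]
\end{lemma}

\beginpf
Applying $(1+M)^{-1}$ to $(z-M)E=c$, we find that the columns of $(1+s)^{-1}(hI_m+(s-z)E)$ lie in $\NN$. Thus
\[
hI_m+(s-z)E=\Theta V,\qquad (1+s)^{-1}V\in H^2 .
\]
At $s=z$ this reads $\Theta(z)V(z)=h(z)I_m$, which proves the first two assertions. Now
\[
E=\Theta\,\frac{V-V(z)}{s-z}+h(z)Y-D_zI_m,\qquad Y=\frac{\Theta\,\Theta(z)^{-1}-I_m}{s-z}.
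\]
The columns of the first term lie in $\NN$. Those of $Y$ lie in $K$, since $Y\in H^2$ and $\Theta^*Y=(\Theta(z)^{-1}-\Theta^*)/(s-z)$ is orthogonal to $H^2$ in $L^2(i\RR)$. Hence $E=h(z)Y-P(D_zI_m)$. Finally, $\Theta\,\Theta(z)^{-1}/(s-z)=Y+I_m/(s-z)$ is an orthogonal sum in $L^2(i\RR)$, so that $\|Y\|_2^2=(\|\Theta(z)^{-1}\|_2^2-m)/(2\re z)$.
\endpf

For a finite or infinite sequence $(\lambda_k)$ with $\re\lambda_k\le-\omega$, repetitions allowed, we write
\[
z_k=-\lambda_k=\alpha_k+iy_k,\qquad \Delta(z)=\prod_kp(z,z_k)^{-1}\in[1,\infty].
\]
The two conditions that govern controllability are
\begin{equation}\tag{C1}
\int_\RR\big(\Delta(a+iy)^{2/m}-1\big)(1+y^2)^{\beta-1}\,dy<\infty\qquad\mbox{for all }0<a<\omega,
\end{equation}
\begin{equation}\tag{C2}
\sum_k|\re\lambda_k|\,|\lambda_k|^{2\beta-2}<\infty .
\end{equation}
Note that (C1) includes the Blaschke condition $\sum\alpha_k/|z_k|^2<\infty$. Eigenvalues will always be listed according to algebraic multiplicity.

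\begin{theorem}\label{thm:nec}
Suppose that a system with $m$ inputs and growth bound at most $-\omega$ is $\beta$-controllable.
\begin{enumerate}
\item The resolvent of $A$ is compact. If $\beta\ge1$, then $\dim X<\infty$.
\item If $0\le\beta<1$, then the eigenvalues of $A$ satisfy (C1).
\item If $1/2\le\beta<1$, then they also satisfy (C2), and the root vectors of $A$ span a dense subspace of $X$.
\end{enumerate}
\end{theorem}

\beginpf
We may assume that $\beta\le1$. Define $\Phi:H^2\to X_{-1}$ by $\Phi F=\BB_\infty u$, where $\hat u=(1+s)^{-\beta}F$. Then
\[
\Phi(e^{-ts}F)=T(t)\Phi F,\qquad \Phi\big((1+s)^{-1}F\big)=(1-A)^{-1}\Phi F .
\]
By the Beurling--Lax theorem, $\ker\Phi=\Theta H^2$ for an inner function $\Theta$, and we use the associated model. For $x\in X$ there is a unique $Jx\in K$ with $\Phi Jx=x$. The map $J:X\to K$ is injective, is bounded by the closed graph theorem, and satisfies $JT(t)=S(t)J$. In particular $JA=-MJ$ on $D(A)$.

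{\em Part 1.} Let $B_1=(1-A)^{-1}B:\CC^m\to X$. The operator
\[
W:H^2\to X,\qquad W\hat u=\int_0^\infty T(t)B_1u(t)\,dt,
\]
is compact, because its kernel is a limit in $L^2$ of simple functions with values of finite rank. We have $(1-A)^{-1}x=W((1+s)^{-\beta}Jx)$, so the resolvent is compact. If $\beta=1$, then $\Phi=W$, and the identity $WJ$ of $X$ is compact.

{\em Part 2.} For $v\in\CC^m$ we have $\Phi((1+s)^{-1}hv)=(1-A)^{-2}Bv$. Therefore $c=JB_1$ satisfies (\ref{eq:c}). If $z\in\CC_+$ and $-z\notin\sigma(A)$, then Lemma \ref{lem:key} applies with $E=J(z+A)^{-1}B_1$. So $\Theta$ is square; put $\vartheta=\det\Theta$. The inequality of the arithmetic and geometric means gives $\|\Theta(z)^{-1}\|_2^2\ge m|\vartheta(z)|^{-2/m}$, whence
\begin{equation}\label{eq:key}
|1+z|^{\beta-1}\left(\frac{|\vartheta(z)|^{-2/m}-1}{2\re z}\right)^{1/2}\le\|J(z+A)^{-1}B_1\|_2+d(z).
\end{equation}
Since $J$ embeds the root space of $A$ at $\lambda_k$ in that of $M$ at $z_k$, the inner function $\vartheta$ vanishes on $(z_k)$ with at least the right multiplicities. Thus $\Delta\le1/|\vartheta|$. For $\re z=a<\omega$ we have
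\[
J(z+A)^{-1}B_1=-\int_0^\infty e^{zt}JT(t)B_1\,dt .
\]
By Plancherel's theorem in the Hilbert space $K$, and by (\ref{eq:d}), the right-hand side of (\ref{eq:key}) is square integrable on the line $\re z=a$. This proves (C1).

{\em Part 3.} For $r\ge1$ let $\varphi_r(s)=(1+s)^{1-\beta}/(s+r)$, a bounded analytic function. The matrix $G=\varphi_r(c-hI_m)=\varphi_rc-I_m/(s+r)$ belongs to $H^2$, and the columns of $(1+s)^{-1}G$ lie in $\NN$ by (\ref{eq:c}). As $(1+M)^{-1}$ is injective, $PG=0$. Consequently
\[
\frac{1-|\vartheta(r)|^2}{2r}\le\frac{m-\|\Theta(r)\|_2^2}{2r}=\Big\|P\frac{I_m}{s+r}\Big\|_2^2\le\|\varphi_rc\|_2^2 ,
\]
where the first inequality holds because the singular values of $\Theta(r)$ lie in $[0,1]$. Now
\[
\int_1^\infty r^{2\beta-1}|\varphi_r(iy)|^2dr\le2(1+y^2)^{1-\beta}\int_0^\infty\frac{r^{2\beta-1}\,dr}{r^2+1+y^2},
\]
which is finite and independent of $y$. It follows that
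\begin{equation}\label{eq:rad}
\int_1^\infty(1-|\vartheta(r)|^2)\,r^{2\beta-2}\,dr<\infty .
\end{equation}
Since $2\beta-2\ge-1$ and $|\vartheta'(r)|\le1/(2r)$, the function $u\mapsto1-|\vartheta(e^u)|^2$ is integrable and Lipschitz on $(0,\infty)$. Hence $|\vartheta(r)|\to1$ as $r\to\infty$. For large $r$ we thus have
\[
2(1-|\vartheta(r)|^2)\ge\log\frac1{|\vartheta(r)|^2}\ge\sum_k\big(1-p(r,z_k)^2\big)=\sum_k\frac{4r\alpha_k}{|r+\bar z_k|^2}.
\]
We insert this in (\ref{eq:rad}) and integrate the $k$th term over $[|z_k|,2|z_k|]$ only. This gives (C2).

The right-hand side of (\ref{eq:key}) is bounded for $0<\re z\le\omega/2$, so $|\vartheta(z)|\to1$ as $z$ tends to any point of $i\RR$. As also $|\vartheta(r)|\to1$, there is no singular inner factor, and $\vartheta$ is a Blaschke product. Let $K_0$ be the closed span of the root spaces of $M$ at points of $\CC_+$. Then $\NN\oplus K_0=\Theta_1H^2$, where $\Theta=\Theta_1\Theta_2$ with square inner factors, and $S(t)|_{K_0}$ is unitarily equivalent to the model semigroup of $\Theta_2$. Comparing the dimensions of root spaces, we see that $\det\Theta_2$ has all the zeros of $\vartheta$. So $\det\Theta_1$ is constant, and $K_0=K$. Finally, $(1-A)^{-1}\Phi$ maps $K$ boundedly onto a subspace of $X$ containing $D(A)$, and it takes root vectors of $-M$ to root vectors of $A$.
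\endpf

In particular, for exponentially stable systems the condition of Theorem \ref{thm:JPP} can never hold with $\beta\ge1$ and infinitely many eigenvalues.

\section{Systems with prescribed eigenvalues}\label{sec:suff}

To obtain the exponent $2/m$ in (C1), we must share the eigenvalues evenly among the $m$ inputs. The proof of the next lemma uses iterated rounding, an idea of Beck and Fiala \cite{BF}.

\begin{lemma}\label{lem:split}
A Blaschke sequence $(z_k)$ with $\re z_k\ge\omega$ can be partitioned into $m$ subsequences whose products $\Delta_1,\dots,\Delta_m$ satisfy
\[
\Delta_j(a+iy)\le C_a\,\Delta(a+iy)^{1/m}\qquad(0<a<\omega,\ y\in\RR).
\]
The partition does not depend on $a$, and $C_a$ does not depend on $y$.
\end{lemma}

\beginpf
We first show that any points $\zeta_1,\dots,\zeta_n$ of the unit square can be divided into classes $\mathcal I_1,\dots,\mathcal I_m$ so that, for all real $f\in C^3([0,1]^2)$ and with an absolute constant $C$,
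\begin{equation}\label{eq:disc}
\Big|\sum_{k\in\mathcal I_j}f(\zeta_k)-\frac1m\sum_{k=1}^nf(\zeta_k)\Big|\le Cm\|f\|_{C^3}.
\end{equation}
Let $V_l$ be the space of functions that are real polynomials of degree at most two on each of the $4^l$ dyadic subsquares of side $2^{-l}$. It has dimension $6\cdot4^l$, and by Taylor's theorem it approximates $f$ uniformly to within $C8^{-l}\|f\|_{C^3}$.

Consider non-negative $n\times m$ matrices $\xi$ with row sums $1$, and call a row fractional if it has more than one nonzero entry. Suppose that $\xi$ has at most $6m4^{l+1}$ fractional rows. Let $\xi'$ be an extreme point of the polytope of matrices of this kind that agree with $\xi$ in its other rows and give the same values to
\[
\sum_k\xi_{kj}\varphi(\zeta_k)\qquad(1\le j\le m,\ \varphi\in V_l).
\]
Each fractional row of $\xi'$ can be perturbed in two opposite directions, by moving mass between two nonzero entries. If there were more than $6m4^l$ such rows, a nonzero combination of these perturbations would preserve all the constraints, contradicting extremality. So $\xi'$ has at most $6m4^l$ fractional rows. In passing from $\xi$ to $\xi'$, the sum $\sum_k\xi_{kj}f(\zeta_k)$ changes by at most $6m4^{l+1}\cdot C8^{-l}\|f\|_{C^3}$. We start with all entries equal to $1/m$ and $l$ large, descend to $l=0$, and round the remaining $6m$ or fewer rows arbitrarily. Summing the errors gives (\ref{eq:disc}).

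Now tile each strip $\ell\le\re\zeta<2\ell$, for $\ell=\omega,2\omega,4\omega,\dots$, by squares $Q$ of side $\ell$ and centre $\zeta_Q$. Each contains finitely many $z_k$, which we divide as in (\ref{eq:disc}) after rescaling. For $z=a+iy$, the function $f(\zeta)=-\log p(z,\zeta)$ is positive and harmonic on $\re\zeta>a$, and $Q$ has distance at least $(1-a/\omega)\ell$ from the boundary of this half-plane. By Harnack's inequality and interior derivative estimates, the rescaled $C^3$ norm of $f$ on $Q$ is at most $C_af(\zeta_Q)$. Moreover
\[
f(\zeta_Q)\le\frac{2a\re\zeta_Q}{|z-\zeta_Q|^2}\le\frac{3a\ell}{\ell^2/4+(y-\im\zeta_Q)^2}.
\]
The sum of these bounds over the squares of side $\ell$ is at most $Ca/\ell$, which is summable in $\ell$. Hence $|\log\Delta_j(z)-\frac1m\log\Delta(z)|$ is bounded independently of $y$.
\endpf

We can now prove the main result.

\begin{theorem}\label{thm:main}
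Let $m\ge1$, $\omega>0$ and $0\le\beta<1$, and let $(\lambda_k)$ be a sequence with $\re\lambda_k\le-\omega$. Then the following are equivalent:
\begin{enumerate}
\item $(\lambda_k)$ is the eigenvalue sequence of a $\beta$-controllable system on a Banach space, with $m$ inputs and growth bound at most $-\omega$.
\item There is such a system on a Hilbert space.
\item Condition (C1) holds and, if $\beta\ge1/2$, so does (C2).
\end{enumerate}
\end{theorem}

\beginpf
Clearly (2) $\Rightarrow$ (1), and (1) $\Rightarrow$ (3) is Theorem \ref{thm:nec}. Assume (3), and partition $(z_k)$ as in Lemma \ref{lem:split}. On each line $\re z=a\in(0,\omega)$ we have $\Delta_j^2-1\le C'_a(\Delta^{2/m}-1)$. This follows from the lemma where $\Delta\ge2$, and from $\Delta_j\le\Delta$ elsewhere. So each subsequence satisfies (3) with $m=1$. By taking a direct sum, we may therefore assume that $m=1$.

Let $\Theta$ be the Blaschke product with zeros $(z_k)$. Its model space $K$ has the Malmquist--Takenaka orthonormal basis
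\[
e_k(s)=\frac{\sqrt{2\alpha_k}}{s+\bar z_k}\prod_{j<k}\frac{s-z_j}{s+\bar z_j}.
\]

{\em The vector $c$.} If $\beta<1/2$, then $h\in H^2$ and $c=Ph$ satisfies (\ref{eq:c}). If $\beta\ge1/2$, let
\[
h_n(s)=\frac{\sin\pi\beta}{\pi}\int_1^n\frac{(r-1)^{\beta-1}}{s+r}\,dr .
\]
Then $h_n\in H^2$, and $h_n\to h$ uniformly on $\CC_+$. Since $|e_k(r)|\le2\sqrt{\alpha_k}/(r+|z_k|)$ for $r>0$, the coefficients
\[
\langle h_n,e_k\rangle=\frac{\sin\pi\beta}{\pi}\int_1^n(r-1)^{\beta-1}\overline{e_k(r)}\,dr
\]
converge as $n\to\infty$, and they are dominated by $2\sqrt{\alpha_k}(1+|z_k|)^{\beta-1}$. By (C2), $Ph_n$ converges in $K$, and its limit $c$ satisfies (\ref{eq:c}).

{\em Decay of its orbit.} Let $P_n$ and $M_n$ belong to the model for the first $n$ Blaschke factors. Then $P_nS(t)c=e^{-tM_n}P_nc$, and $P_nc$ satisfies (\ref{eq:c}) in that model. The eigenvalues of $M_n$ have real part at least $\omega$. For $0<a<\omega$, Plancherel's theorem and Lemma \ref{lem:key} thus give
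\begin{align*}
2\pi\int_0^\infty e^{2at}\|P_nS(t)c\|^2dt&=\int_\RR\|(a+iy-M_n)^{-1}P_nc\|^2dy\\
&\le\int_\RR\Big(|h(a+iy)|^2\,\frac{\Delta(a+iy)^2-1}{a}+2d(a+iy)^2\Big)dy .
\end{align*}
The last integral is finite by (C1) and (\ref{eq:d}). Letting $n\to\infty$, we obtain $\int_0^\infty e^{2at}\|S(t)c\|^2dt<\infty$.

{\em The state space.} Take positive numbers $a_j\uparrow\omega$. Choose $\eps_j>0$ with $\sum\eps_j=1$, tending to zero so quickly that $w(t)=\sum_j\eps_je^{2a_jt}$ satisfies
\begin{equation}\label{eq:w}
\int_0^\infty w(t)\big(\|S(t)c\|^2+t^ne^{-2\omega t}\big)\,dt<\infty\qquad(n=0,1,2,\dots).
\end{equation}
The function $w$ is increasing, $w(0)=1$, and $w(t+\tau)\ge w(t)w(\tau)$ by Chebyshev's sum inequality. Let $X$ be the Hilbert space of those $x\in K$ for which
\[
\|x\|_X^2=\|x\|^2+\int_0^\infty w(t)\|S(t)x\|^2dt<\infty .
\]
The restrictions $T(t)=S(t)|_X$ are contractions on $X$, and they are strongly continuous by dominated convergence. For $\tau\ge1$ we have
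\[
\|T(\tau)x\|_X^2\le\int_{\tau-1}^\tau\|S(t)x\|^2dt+\frac{\|x\|_X^2}{w(\tau)}\le\frac{2\|x\|_X^2}{w(\tau-1)},
\]
so the growth bound is at most $-\omega$. The generator $A$ is a restriction of $-M$. By (\ref{eq:w}), $X$ contains $c$ and the root space of $M$ at each $z_k$. Hence the eigenvalue sequence of $A$ is exactly $(\lambda_k)$.

{\em Controllability.} Put $B=(1-A)c\in X_{-1}$. Given $x\in X\subset H^2$, define $u\in\HH^2_\beta$ by $\hat u=(1+s)^{-\beta}x$. Let
\[
x'=(1-A)^{-1}\BB_\infty u=\int_0^\infty u(t)S(t)c\,dt .
\]
By (\ref{eq:c}),
\[
(1+M)^{-1}x'=\int_0^\infty u(t)P\Big(\frac{e^{-ts}h}{1+s}\Big)dt=P\Big(\frac{\hat uh}{1+s}\Big)=P\Big(\frac{x}{(1+s)^2}\Big)=(1+M)^{-2}x .
\]
The second equality is clear for compactly supported $u$, and it extends to $L^2$ by continuity. Thus $x'=(1-A)^{-1}x$; that is, $\BB_\infty u=x$.
\endpf

\begin{remark}\rm
The completeness of the root vectors in Theorem \ref{thm:nec} fails for every $\beta<1/2$. Indeed, the last step of the proof applies to $\Theta(s)=e^{-s}$, $X=K$ and $c=Ph$. It shows that the nilpotent shift on $L^2(0,1)$, whose generator has empty spectrum, is $\beta$-controllable with one input.
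\end{remark}

\section{The number of eigenvalues}\label{sec:count}

Let $N(R)=\#\{k:|\lambda_k|\le R\}$. Condition (C1) leads to a sharp bound on $N(R)$, and the extremal systems can be taken to be diagonal.

\begin{theorem}\label{thm:count}
Let $0\le\beta<1/2$. Every $\beta$-controllable system with $m$ inputs and growth bound at most $-\omega$ satisfies
\[
\limsup_{R\to\infty}\frac{N(R)}{R\log R}\le\frac{m(1-2\beta)}{2\pi\omega}.
\]
For all $m$, $\omega$ and such $\beta$, there is a diagonal system of this kind on $\ell^2$ for which the limit exists and equality holds.
\end{theorem}

\beginpf
Fix $0<a<\omega$ and $\eps>0$. By (C1), the mean of $\Delta(a+iy)^{2/m}$ over $|y|\le R$ is $O(R^{1-2\beta})$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int_{-R}^R\log\Delta(a+iy)\,dy\le mR\big((1-2\beta)\log R+C\big)\qquad(R\ge1).
\end{equation}
On the other hand,
\[
-\log p(a+iy,z_k)=\int_{\alpha_k-a}^{\alpha_k+a}\frac{\xi\,d\xi}{\xi^2+(y-y_k)^2}.
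\]
If $|z_k|\le R$ and $\alpha_k\le\eps^2R$, then the integral of this function over $|y|\le(1+\eps)R$ is at least $4a\arctan\frac1{2\eps}$. Each of the other points with $|z_k|\le R$ contributes at least $\eps^2/R$ to the Blaschke sum, so there are only $O(R)$ of them. Applying (\ref{eq:jensen}) with $(1+\eps)R$ in place of $R$, we obtain
\[
\limsup_{R\to\infty}\frac{N(R)}{R\log R}\le\frac{m(1+\eps)(1-2\beta)}{4a\arctan\frac1{2\eps}} .
\]
Now let $\eps\to0$ and $a\to\omega$.

For the example it suffices, by taking direct sums, to treat $m=1$. Let
\[
\delta(y)=\frac{(1-2\beta)\log y-4\log\log y}{4\pi\omega},
\]
and take $y_0\ge3$ so large that $\delta$ is increasing and at least $1$ on $[y_0,\infty)$. For $k\ge1$ define $y_k$ by $\int_{y_0}^{y_k}\delta=k$, and put $y_{-k}=-y_k$. The points $z_k=\omega+iy_k$, $k\ne0$, form a Blaschke sequence with the required counting function. We have
\[
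b_{\infty,k}^{-2}=\prod_{j\ne k}\Big(1+\frac{4\omega^2}{(y_j-y_k)^2}\Big).
\]
The factors with $|y_j|>2|y_k|$ have a bounded product, since $\sum y_j^{-2}<\infty$. The remaining points are at least $1/D$ apart, where $D=\delta(2|y_k|)$. They contribute at most
\begin{equation}\label{eq:sinh}
\prod_{n\ge1}\Big(1+\frac{4\omega^2D^2}{n^2}\Big)^2=\Big(\frac{\sinh2\pi\omega D}{2\pi\omega D}\Big)^2\le e^{4\pi\omega D}.
\end{equation}
Hence $b_{\infty,k}^{-2}\le C|y_k|^{1-2\beta}(\log|y_k|)^{-4}$.

Choose $b_k^2=|y_k|(\log|y_k|)^{-3}$. A unit interval near $y$ contains $O(\log|y|)$ of the points $y_k$. Therefore $\sum b_k^2/|1+z_k|^2<\infty$, so that $B$ maps into $X_{-1}$. Also $\mu_k\le C/\log|y_k|$, so the total mass over any unit interval is bounded. A square $Q_I$ containing some $z_k$ has $|I|\ge\omega$, and Theorem \ref{thm:JPP} shows that the system is $\beta$-controllable.
\endpf

For smoother inputs there is an exact summability condition.

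\begin{theorem}\label{thm:sum}
Let $1/2\le\beta<1$, $m\ge1$ and $\omega>0$, and let $(r_k)_{k\ge1}$ be a non-decreasing sequence of positive numbers. Then the following are equivalent:
\begin{enumerate}
\item Some $\beta$-controllable system with $m$ inputs and growth bound at most $-\omega$ has eigenvalues with $|\lambda_k|/r_k\to1$.
\item There is such a system that is diagonal on $\ell^2$ and uses only one input.
\item $\sum r_k^{2\beta-2}<\infty$.
\end{enumerate}
\end{theorem}

\beginpf
The implication (1) $\Rightarrow$ (3) follows from (C2), and (2) $\Rightarrow$ (1) is clear. If (3) holds, then $kr_k^{2\beta-2}\to0$, and so $k/r_k\to0$. Put $z_k=\omega+i(r_k+k)$ and $b_k=|z_k|^\beta$. Then $\sum b_k^2/|1+z_k|^2<\infty$. By (\ref{eq:sinh}) with $D=1$, the masses $\mu_k$ are bounded. Since the points are at least $1$ apart, Theorem \ref{thm:JPP} applies.
\endpf

\section{Exact controllability for analytic semigroups}\label{sec:an}

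Suppose now that the semigroup is analytic of angle $\pi/2-\theta$, where $0\le\theta<\pi/2$. Then for each $\phi\in(\theta,\pi/2)$ there are $r_0\ge1$ and $C$ such that
\begin{equation}\label{eq:sect}
-z\notin\sigma(A),\quad\|(z+A)^{-1}\|\le C/|z|\qquad(z\in\CC_+,\ |z|\ge r_0,\ |\arg z|\ge\phi).
\end{equation}
In this case the eigenvalues must grow at least like $\exp(\gamma\sqrt k)$ for some $\gamma>0$. Rates of this type are familiar from Newman's work on rational approximation \cite{New}, and from the decay of Gramian eigenvalues for analytic systems \cite{GK}.

\begin{theorem}\label{thm:an}
Suppose that an exponentially stable system with $m$ inputs is $\beta$-controllable, and that its semigroup is analytic of angle $\pi/2-\theta$. If $\beta\ge1/2$, then $\dim X<\infty$. If $0\le\beta<1/2$, then
\[
\limsup_{R\to\infty}\frac{N(R)}{\log^2R}\le\frac{m(1-2\beta)}{2\pi(\pi-2\theta)}.
\]
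For all $m$, $\theta$ and $\beta<1/2$, there is a diagonal system of this kind on $\ell^2$ for which the limit exists and equality holds.
\end{theorem}

\beginpf
The case $\beta\ge1$ is in Theorem \ref{thm:nec}. If $1/2\le\beta<1$, then (\ref{eq:sect}) and (C2) allow only finitely many eigenvalues. The root vectors are complete, so $\dim X<\infty$.

Let $\beta<1/2$. For $|\psi|\le\phi<\pi/2$ put
\[
G_{\phi,\psi}(u)=-\log p(e^{u+i\phi},e^{i\psi})=\frac12\log\frac{\cosh u+\cos(\phi+\psi)}{\cosh u-\cos(\phi-\psi)} .
\]
This function is positive, even, and decreasing in $|u|$, and it is at most $G_{0,0}(u)=\log\coth(|u|/2)$. Differentiation in $\gamma$ shows that
\[
\frac12\int_\RR\log\frac{\cosh u-\cos\gamma}{\cosh u-1}\,du=\pi\gamma-\frac{\gamma^2}2\qquad(0\le\gamma\le\pi).
\]
Taking $\gamma=\pi-\phi-\psi$ and $\gamma=\phi-\psi$, we get $\int_\RR G_{\phi,\psi}=(\pi-2\phi)(\pi/2+\psi)$. Hence
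\begin{equation}\label{eq:green}
\int_\RR\big(G_{\phi,\psi}+G_{\phi,-\psi}\big)\,du=\pi(\pi-2\phi),
\end{equation}
whatever the value of $\psi$.

Fix $\phi\in(\theta,\pi/2)$, and let $z=re^{\pm i\phi}$ with $r\ge r_0$. Since $h\in H^2$ and $|s-z|\ge r\cos\phi$ for $s\in i\RR$,
\[
d(z)\le\frac{\|h\|_{H^2}}{r\cos\phi}+\frac{|h(z)|}{\sqrt{2r\cos\phi}}\le\frac Cr .
\]
By (\ref{eq:key}) and (\ref{eq:sect}), it follows that $\Delta(z)^{2/m}\le Cr^{1-2\beta}$. For fixed $L>1$ and large $R$ we therefore have
\[
\int_{r_0}^{LR}\big(\log\Delta(re^{i\phi})+\log\Delta(re^{-i\phi})\big)\frac{dr}r\le\frac{m(1-2\beta)}2\log^2R+O(\log R).
\]
By (\ref{eq:green}), each $z_k$ with $Lr_0\le|z_k|\le R$ contributes at least $\pi(\pi-2\phi)-\eta_L$ to the left-hand side, where $\eta_L=2\int_{|u|>\log L}G_{0,0}$. Letting $R\to\infty$, then $L\to\infty$ and $\phi\to\theta$, gives the upper bound.

For the example we may again take $m=1$. Put
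\[
\kappa=\pi(\pi-2\theta),\qquad\delta(u)=\frac{(1-2\beta)u-u^{2/3}}\kappa ,
\]
and take $u_0\ge1$ so large that $\delta$ is increasing and at least $1$ on $[u_0,\infty)$. For $k\ge1$ define $u_k$ by $\int_{u_0}^{u_k}\delta=k$, and let
\[
z_k=\exp\big(u_k+(-1)^ki\theta\big),\qquad b_k=|z_k|/k .
\]
The diagonal semigroup with eigenvalues $-z_k$ is exponentially stable and analytic of angle $\pi/2-\theta$. The sequence $(z_k)$ is Blaschke, $B$ maps into $X_{-1}$, and $N(R)\sim(1-2\beta)\log^2R/(2\kappa)$.

Now $-\log b_{\infty,k}=\sum_{j\ne k}G_{\theta,\pm\theta}(u_j-u_k)$, where the sign is that of $(-1)^{j-k}$. The terms with $u_j>u_k+\sqrt{u_k}$ have a bounded sum, because $G_{0,0}$ decays exponentially and $\delta(u)=O(u)$. For the other terms, $|u_j-u_k|\ge|j-k|/D$ with $D=\delta(u_k+\sqrt{u_k})$. Their sum is at most
\[
2\sum_{n\ge1}G_{\theta,\theta}\Big(\frac{2n}D\Big)+2\sum_{n\ge0}G_{\theta,-\theta}\Big(\frac{2n+1}D\Big)\le\frac{\kappa D}2+2G_{0,0}\Big(\frac1D\Big),
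\]
by monotonicity and (\ref{eq:green}). It follows that
\[
b_{\infty,k}^{-2}\le|z_k|^{1-2\beta}\exp\big(-u_k^{2/3}+O(\sqrt{u_k})\big),\qquad
\frac{\mu_k}{|z_k|}\le Ck^2\exp\big(-\tfrac12u_k^{2/3}\big).
\]
As $u_k$ is comparable to $\sqrt k$, we have $\sum\mu_k/|z_k|<\infty$. If $z_k\in Q_I$, then $|z_k|\le|I|/\cos\theta$. So $\sum_{z_k\in Q_I}\mu_k\le C|I|$, and Theorem \ref{thm:JPP} completes the proof.
\endpf

\begin{example}\rm
Consider exponentially stable systems with finitely many inputs and one of the following eigenvalue sequences, indexed by $k\ge1$.
\begin{enumerate}
\item The sequence $\lambda_k=-1+ik$, of damped wave type, belongs to some $\beta$-controllable system if and only if $\beta<1/2$.
\item The sequence $\lambda_k=-1+ik^2$, of damped Schr\"odinger type, does so if and only if $\beta<3/4$.
\item The eigenvalues $\lambda_k=-k^2\pi^2$ of the Dirichlet heat equation on $[0,1]$ do so if and only if $\beta<1/2$, and the semigroup can then never be analytic.
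\end{enumerate}
In each case $\Delta$ is bounded on the lines in (C1), so Theorem \ref{thm:main} gives existence for $\beta<1/2$. The remaining assertions follow from Theorems \ref{thm:nec} and \ref{thm:an}, and, for $1/2\le\beta<3/4$ in the second case, from Theorem \ref{thm:JPP} with $b_k=k^{2\beta}$.
\end{example}

\end{document}
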